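# Learning the Best Monotone Sampling Plan From a Shifted Additional Sample: The Minimax Rate Over All Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study acceptance sampling with a one-sided specification limit, when $n$ independent control measurements follow an unknown distribution and an additional sample of size $2m$ follows the same distribution up to an unknown shift. The benchmark is the best monotone procedure that knows the distribution. For single plans and log-concave densities this is the Neyman–Pearson plan.

For $n\le m$ and two given design values of the shift, schemes based on the partial sums of one isotonic score match the risks of every monotone control-inspection scheme up to an expected excess of $C\sqrt{n/m}$. The constant depends neither on the distribution nor on the number $L$ of inspections. When the critical values are estimated as well, the regret is at most $C\sqrt{Ln/m}$, and for fixed $L$ this rate is minimax.

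For given quality limits we construct a single plan that is valid for every distribution, once $m$ is a sufficiently large multiple of the attribute sample size. With high probability it needs no more measurements than the benchmark needs under slightly tightened specifications.

## 1 Introduction

The buyer of a lot wants to decide on its acceptance from as few laboratory measurements as possible. An item with measurement $X$ is non-conforming if $X\le\tau$, and the lot is judged by the fraction $p=\mathbb P(X\le\tau)$. Let $p_0<p_1$ be the acceptable and the rejectable quality limit. A sampling plan is *valid* if it accepts with probability at least $1-\alpha$ whenever $p\le p_0$, and with probability at most $\beta$ whenever $p\ge p_1$.

Without knowledge of the distribution one counts non-conforming items, which gives the attribute plan and large sample sizes. In photovoltaics the manufacturer supplies additional measurements from the production line. They may carry a calibration offset, but they reveal the shape of the distribution. Steland and Zähle (2009) used such data to construct plans for unknown distributions, and Steland (2014) extended the approach to a control at delivery followed by a later inspection.

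Those plans use sample means and rest on limit theorems. This leaves open how close one can come to the plan that would be best if the distribution were known, and how much additional data that takes. Steland (2014) also asks how measurements should be aggregated when there are many inspections.

We address these questions for independent sampling, without any condition on moments, smoothness or shape. We compare with all *monotone* procedures, for which raising a measurement never makes acceptance less likely. The results are as follows.

1. For risks at two given design values of the shift, it suffices to keep the running sum of one isotonic score. The expected loss against any monotone scheme is at most $C\sqrt{n/m}$, for any number $L$ of inspections (Theorem 1).
2. With estimated critical values the regret is at most $C\sqrt{Ln/m}$. The order $\sqrt{n/m}$ cannot be improved, even if the distribution is known to be one of two log-concave laws (Theorem 2).
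3. For given $p_0$ and $p_1$, an additional sample of the order of the attribute sample size gives an exactly valid single plan. With high probability it is no larger than the best monotone plan for slightly tightened specifications (Theorem 3). A much smaller additional sample cannot reduce the order of the sample size (Proposition 2).

The proof does not estimate a density. It shows that the estimated score is, up to a constant, the exact log-likelihood ratio of an artificial pair of distributions. We compare that pair with the true one in a weighted Kolmogorov distance, which controls all monotone rules at once. Since the same data are used at both design values, their sampling errors largely cancel, and no logarithmic factor appears.

Section 2 reviews earlier work and the application. Section 3 describes the procedures, and Section 4 states the results. Sections 5 and 6 comment on computation and on open questions. The proofs are in the appendix.

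## 2 Preliminaries

### 2.1 Related work

Variables plans for normal measurements are treated by Lieberman and Resnikoff (1955). Plans using an additional sample were developed by Steland and Zähle (2009), Meisen, Pepelyshev and Steland (2012) and Steland (2014), and for several stages by Sommer and Steland (2019). Their optimality statements are asymptotic and refer to rules based on means.

That an unknown shape need not cost asymptotic efficiency in location problems goes back to Stein (1956), Beran (1974) and Stone (1975). The closest predecessor of our benchmark is due to Feng, Kao, Xu and Samworth (2024). They estimate the best monotone score function and attain, under regularity conditions, the smallest asymptotic variance among convex M-estimators. Our bounds hold in finite samples, uniformly over all distributions, and against all monotone rules, whether additive or not.

Finite-sample adaptation has been studied for symmetric laws without an additional sample. Compton and Valiant (2025) reach the two-point testing rate up to logarithmic factors for mixtures of symmetric log-concave densities with a common centre. Wang and Gao (2026) reach it up to constant factors for symmetric unimodal densities with monotone hazard rate. In our setting no factor in the sample size is lost: the risks themselves approach the optimal ones at the same $n$.

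Testing with laws known only through samples is studied by Gerber and Polyanskiy (2022), in terms of worst-case separation. Shi, Wang and Ma (2026) treat inference on the optimal error trade-off for one observation. Plugging in a log-concave density estimate and bounding the Hellinger distance would require $m\gg n^{5/4}$, by the rate in Kim and Samworth (2016). Theorem 2 requires only $m\gg n$.

Several ingredients are classical. Isotonic estimation of a likelihood ratio appears in Dykstra, Kochar and Robertson (1995). The comparison with an artificial pair is modelled on the least favourable pairs of Huber and Strassen (1973). The backward induction is that of Arrow, Blackwell and Girshick (1949).

### 2.2 Applications in photovoltaics

Modules are sorted into power classes, so the distribution within a lot often has sharp edges. The mean makes poor use of them.

**Example 1.** Let the measurements be uniform on an interval of length one, with $p_0=2\%$, $p_1=5\%$ and $\alpha=\beta=3\%$. With exact quantiles, the first-stage formula of Steland (2014) gives 1311 items.

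Now reject if the minimum is below $\tau-0.02$. Otherwise accept if the maximum exceeds $\tau+0.95$, and toss a coin in the remaining case. This plan is monotone and both risks equal $0.97^n/2$, so 93 items suffice.

For normal data, on the other hand, the mean is optimal. The statistic itself should therefore be learned from the additional sample.

## 3 Method

### 3.1 Monotone control-inspection schemes

The additional sample $Y_1,\dots,Y_{2m}$ is i.i.d. with an arbitrary distribution $F$. The control measurements $X_1,X_2,\dots$ are i.i.d., independent of it, and distributed as $Y_1-\Delta$ with $\Delta$ unknown. Later inspections use fresh items, and a known degradation factor is divided out. Put
$$W_i=X_i-\tau,\qquad t=\tau+\Delta .$$
Then $W_i$ is distributed as $Y_1-t$, and the fraction non-conforming is $F(t)$.

Fix cumulative sample sizes $1\le s_1\le\dots\le s_L=n$. A *scheme* $\phi$ consists of Borel functions $1=\phi_0\ge\phi_1\ge\dots\ge\phi_L\ge0$. Here $\phi_\ell(W_1,\dots,W_{s_\ell})$ is the conditional probability that the lot passes the first $\ell$ examinations. A scheme with $L=1$ is a *plan* of size $n$.

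A scheme is *monotone* if each $\phi_\ell$ is nondecreasing in every coordinate. Examples are attribute plans, plans based on order statistics or convex M-estimators of location, and, given the additional sample, the independent-sampling schemes of Steland (2014). If $F$ has a log-concave density, its shifts have monotone likelihood ratio. The Neyman–Pearson plans are then monotone, so for $L=1$ the restriction costs nothing.

The operating characteristics $OC_\ell(t)=\mathbb E_t\phi_\ell$ of a monotone scheme are nonincreasing in $t$. For *design points* $a\le b$ define the producer's and consumer's risks
$$\alpha_\ell(\phi)=1-OC_\ell(a),\qquad \beta_\ell(\phi)=OC_\ell(b),$$
and collect them in the vector $r_F(\phi)\in[0,1]^{2L}$. If $\phi$ is computed from the additional sample, these risks are conditional on that sample.

### 3.2 A procedure using additional data

Give the points $Y_i-a$ the label $+1$ and the points $Y_i-b$ the label $-1$, for $i=1,\dots,m$. Let $\eta$ be the nondecreasing least squares fit of these $2m$ labels as a function of position. Extend it to a nondecreasing step function on $\mathbb R$ with the same set of values. The *isotonic score* and its partial sums are
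$$\psi=\log\frac{1+\theta\eta}{1-\theta\eta},\quad \theta=\frac m{m+1},\qquad S_j=\sum_{i=1}^j\psi(W_i).$$

A *sum scheme* has the form
$$\phi_\ell=\mathbf 1\{S_{\min(s_j,k)}>c_j\ \text{ for all } j\le\ell\}.\tag{1}$$
The critical values $c_j$ lie in $[-\infty,\infty]$, and the cutoff $k$ is $n$ or a smaller power of two. We allow $(k,c_1,\dots,c_L)$ to be drawn at random, independently of the control measurements. Since $\psi$ takes finitely many values, the risk vectors of sum schemes form a polytope.

The second half of the additional sample is used to choose among these schemes. For each $k$, cut it into $\lfloor m/k\rfloor$ blocks of length $k$. Run (1) on every block after subtracting $a$, and again after subtracting $b$. The relative frequencies give an estimate $\widehat r(\phi)$ of $r_F(\phi)$, extended linearly to randomized schemes.

A *design criterion* is a function $D$ on $[0,1]^{2L}$ that is nondecreasing in each coordinate and 1-Lipschitz in the maximum norm. Examples are weighted averages of the risks and their largest excess over stage-wise targets. Let $\widehat\phi$ be a measurably chosen sum scheme minimizing $D(\widehat r(\phi))$.

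## 4 Approximations of the Optimal Operating Characteristics

Throughout, $C$ and $c$ denote positive universal constants that may change from line to line.

### 4.1 Given design points

**Theorem 1.** *Let $F$ be any distribution, $a<b$ and $n\le m$, and fix $s_1,\dots,s_L$. There is a random variable $\varepsilon^*\ge0$, determined by $Y_1,\dots,Y_m$, with*
$$\mathbb E\varepsilon^*\le C\sqrt{n/m},$$
*such that for every monotone scheme $\phi$ there is a sum scheme $\phi'$ with*
$$\alpha_\ell(\phi')\le\alpha_\ell(\phi)+\varepsilon^*,\qquad \beta_\ell(\phi')\le\beta_\ell(\phi)+\varepsilon^*,\qquad \ell=1,\dots,L .$$

So one number carries nearly all that a monotone scheme can use from past inspections. The critical values of $\phi'$ may depend on $F$. The next theorem concerns the data-driven choice. For a scheme $\check\phi$ computed from the additional sample, define
$$\operatorname{Reg}_F(\check\phi)=\mathbb E\,D(r_F(\check\phi))-\inf_{\phi\ \text{monotone}}D(r_F(\phi)).$$

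**Theorem 2.** *Let $a<b$ and $n\le m$.*

*(i) For every design criterion,*
$$\sup_F\operatorname{Reg}_F(\widehat\phi)\le C\sqrt{Ln/m},$$
*where the supremum is over all distributions on $\mathbb R$.*

*(ii) Let $n\ge2$ and $D=(\alpha_L+\beta_L)/2$. There are two distributions $F_+,F_-$ with log-concave densities such that every $\check\phi$, monotone or not, satisfies*
$$\max_\pm\operatorname{Reg}_{F_\pm}(\check\phi)\ge c\sqrt{n/m}.$$

**Remark 1.** Theorem 2 also yields confidence intervals for the shift. For a sum plan put $T=\inf\{s:\sum_{i\le k}\psi(W_i+s)>c_1\}$. By monotonicity, $[T+a,T+b]$ covers $t$ with probability at least $1-\alpha_1-\beta_1$.

Conversely, take a translation-equivariant interval $[U,U+b-a)$ with coverage $\pi$. The plan $\mathbf 1\{U\le a\}$ has $\alpha_1+\beta_1=1-\pi$. Hence, uniformly over log-concave densities, the expected coverage of our interval is within $C\sqrt{n/m}$ of the best equivariant coverage for known $F$.

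The benchmark has to be restricted in some way, however large $m$ is.

**Proposition 1.** *Let $n\ge2$, $m\ge1$, $a<b$ and $\gamma>0$. For every plan of size $n$ computed from the additional sample there is an $F$ under which $\mathbb E(\alpha_1+\beta_1)\ge1-\gamma$, although with knowledge of $F$ two measurements determine $t$ with probability at least $1-\gamma$.*

### 4.2 Given quality limits

In practice the design points are unknown quantiles of $F$, and the sample size has to be chosen too. We need two reference sample sizes.

- $n_A(\alpha,\beta)$ is the smallest size of a valid, possibly randomized, attribute plan. For fixed positive risks with $\alpha+\beta<1$, and $p_1\le1/2$, it is of order $(\sqrt{p_1}-\sqrt{p_0})^{-2}$.
- $n^*(a,b;\alpha,\beta)$ is the smallest size of a monotone plan that knows $F$ and has risks at most $\alpha,\beta$ at $a,b$. For continuous $F$, every valid monotone plan has size at least $n^*(F^{-1}(p_0),F^{-1}(p_1);\alpha,\beta)$.

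Let $F_m$ be the empirical distribution of $Y_1,\dots,Y_m$, and let $\delta>0$ be a tolerance.

**Algorithm.**

1. Put $\bar n=n_A(\alpha/2,\beta/2)$, $\zeta=\sqrt{\log(1/\delta)/m}$ and
$$\widehat a=F_m^{-1}\big((\sqrt{p_0}+\zeta)^2\big),\qquad \widehat b=F_m^{-1}\big((\sqrt{p_1}-\zeta)^2\big).$$
2. Compute the isotonic score for the design points $\widehat a,\widehat b$.
3. For $2^j\le\bar n$, estimate the laws of $S_{2^j}$ at $t=\widehat a$ and $t=\widehat b$ from blocks of the second half of the additional sample. For other $n\le\bar n$, convolve these estimates according to the binary expansion of $n$.
4. Let $N$ be the smallest $n\le\bar n$ for which some plan $\mathbf 1\{S_n>c_1\}$, with $c_1$ possibly randomized, has estimated risks at most $\alpha-2\delta$ and $\beta-2\delta$. Use that plan.
5. If there is no such $n$, use the attribute plan of size $N=\bar n$.

**Theorem 3.** *There is a universal constant $C_1$ with the following property. Let $0<p_0<p_1\le1/2$, $\alpha,\beta\in(0,1/2)$, $0<\delta\le\min(\alpha,\beta)/8$ and*
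$$m\ge C_1\,\bar n\,\delta^{-2}\log^4(1/\delta).\tag{2}$$

*(i) The plan is valid for every $F$, with probabilities taken over both samples, and $N\le\bar n$.*

*(ii) Put $p_0'=p_0+\delta(p_1-p_0)$ and $p_1'=p_1-\delta(p_1-p_0)$. For every $F$, with probability at least $1-4\delta$,*
$$N\le n^*\big(F^{-1}(p_0'),F^{-1}(p_1');\,\alpha-3\delta,\,\beta-3\delta\big).$$

*(iii) Suppose that $F$ has a log-concave density and that (2) holds with $C_1(p_1/p_0)^2$ in place of $C_1$. With probability at least $1-4\delta$, $N$ is at most the size of any fixed-size plan, monotone or not, that knows $F$ and is valid for $p_0,p_1$ with risks $\alpha-4\delta,\beta-4\delta$.*

Condition (2) does not involve $F$, so it can be checked before any data are seen. Its dependence on the quality limits cannot be improved.

**Proposition 2.** *Let $0<p_0<p_1<1$. Suppose that a plan, whose size $N$ is determined by the additional sample, is valid for all continuous distributions. If $\mathbb P(N>n)\le\gamma$ under some continuous $F$, then*
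$$2m+n\ge n_A(\alpha+\gamma,\beta).$$

## 5 Computational aspects

The score is obtained by sorting and one pass of the pool-adjacent-violators algorithm, in $O(m\log m)$ operations. No bandwidth has to be selected, because the gap $b-a$ sets the resolution.

For $L=1$ the estimated risks lie in the convex hull of finitely many points in the plane, and the minimization runs along its lower boundary. We make no claim about the cost of the exact convolutions in step 3, or of the minimization for large $L$.

## 6 Discussion

Within the class of monotone procedures, and for a fixed number of inspections, not knowing the distribution costs an excess risk of order $\sqrt{n/m}$. This is also the error of estimating a single acceptance probability from $m/n$ independent trial runs. Learning the whole decision rule does not increase its order.

The constants have not been optimized and we report no simulations. The theorems therefore do not yet give numerical guarantees for additional samples of a few hundred items. We do not know whether the factor $\sqrt L$ in Theorem 2 can be removed. By Theorem 1 it comes only from estimating the critical values. Panel designs, spatial batches and unknown degradation factors are not covered.

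## Appendix: Proofs

Half-lines may be open or closed, and $\emptyset$ and $\mathbb R$ count as half-lines. We write $G^n\phi=\int\phi\,dG^{\otimes n}$. Besides the inequalities of Bernstein, Chernoff and Pinsker, we use the following results.

- The DKW inequality $\mathbb P(\|G_M-G\|_\infty>x)\le2e^{-2Mx^2}$ for the empirical distribution function of $M$ observations (Massart, 1990).
- Over a class of sets of VC dimension $L$, the expected largest deviation of the empirical measure of $M$ observations is at most $C\sqrt{L/M}$ (Devroye and Lugosi, 2001, Chapters 3 and 4).
- Marginals of log-concave functions are log-concave (Prékopa, 1973).

We first prove four lemmas.

**Lemma 1.** *For $n\le m$, let $\xi_n$ be the smallest number $\ge1$ such that $\varepsilon_n=\xi_n\sqrt{n/m}$ satisfies*
$$n|(F_m-F)(I)|\le\varepsilon_n\,(1+nF(I))^{1/2}\log(e+nF(H))\tag{3}$$
*for all intervals $I$ and half-lines $H\supseteq I$. Then $\mathbb P(\xi_n>Cz)\le14e^{-z}$ for $z\ge1$. Moreover, $\varepsilon_k\le2\varepsilon_n$ for $k\le n$.*

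*Proof.* By the quantile transformation it suffices to prove the tail bound for the uniform law on $(0,1)$. Let $M_I$ be the number of observations in $I$. Consider a grid interval $J=[i/n,j/n]$ with $i<j$, so that $m|J|\ge1$, and let $y\ge1$.

By Bernstein's inequality, $|M_J-m|J||\le3y\sqrt{m|J|}$ except with probability $2e^{-y}$. Given $M_J$, the DKW inequality yields
$$\sup_{I\subseteq J}\big|M_I-M_J|I|/|J|\big|\le\sqrt{2yM_J}$$
except with probability $2e^{-y}$. When both bounds hold, $M_J\le4ym|J|$, and so
$$\sup_{I\subseteq J}\big|M_I-m|I|\big|\le6y\sqrt{m|J|}.$$

Take $y=z\log(eq^3)$ with $q=\min(j,n-i)$. At most $2q$ grid intervals share a value of $q$, so the total failure probability is at most $8e^{-z}\sum_q q^{-2}\le14e^{-z}$. Every $I\subseteq H$ lies in a grid interval with $n|J|\le2+nF(I)$ and $q\le1+nF(H)$. This proves the tail bound.

For the last claim put $\kappa=n/k$. Inequality (3) for $n$ implies (3) for $k$ with the factor $\varepsilon_n\kappa^{-1/2}(1+\log\kappa)\le2\varepsilon_n$. $\square$

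The next lemma passes from half-lines to monotone functions of $n$ variables. Put
$$w(u)=\big(1+n\min(u,1-u)\big)^{1/3}-1 .$$

**Lemma 2.** *Let $G,\widetilde G$ be laws on $\mathbb R$, $e_0\ge0$ and $0\le e_1\le1$. Suppose that*
$$n\big(G(H)-\widetilde G(H)\big)\le e_0+e_1w(G(H))$$
*for all upper half-lines $H$. Then every nondecreasing $\phi:\mathbb R^n\to[0,1]$ satisfies*
$$G^n\phi-\widetilde G^n\phi\le e_0+e_1\sqrt{\operatorname{Var}_{G^n}\phi}.$$
*The statement remains true if the signs of both left-hand sides are reversed.*

*Proof.* Assume $e_0<1$, since otherwise there is nothing to prove. The function $V(u)=u+e_1w(u)/n$ is a continuous, strictly increasing distribution function on $[0,1]$, and
$$\int_0^1(V'-1)^2\le\frac{2e_1^2}9\int_0^\infty(1+nu)^{-4/3}du=\frac{2e_1^2}{3n}.$$
In terms of distribution functions, the hypothesis gives $\widetilde G(x)\le V(G(x))+e_0/n$.

Let $U_1,\dots,U_n$ be independent and uniform, and put $U_i'=U_i-e_0/n$ modulo one. With probability at least $1-e_0$, all $U_i$ exceed $e_0/n$. In that case $\widetilde G^{-1}(U_i)\ge G^{-1}(V^{-1}(U_i'))$ for all $i$. Hence
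$$\widetilde G^n\phi\ge\int\phi\big(G^{-1}(u_1),\dots,G^{-1}(u_n)\big)\prod_iV'(u_i)\,du-e_0 .$$
Now $\int(\prod_iV'(u_i)-1)^2du\le\exp(2e_1^2/3)-1\le e_1^2$, and the Cauchy–Schwarz inequality gives the claim. For the reversed statement, apply this to the reflected laws and to $1-\phi(-x)$. $\square$

Fix $a\le b$. Let $P$ and $Q$ be the laws of $Y_1-a$ and $Y_1-b$, and put
$$\mu=\frac{P+Q}2,\qquad \nu=\frac{P-Q}2,\qquad \lambda_k=1+k\sup_H\frac{\nu(H)^2}{\mu(H)}.$$
The supremum is over half-lines of positive mass and is at most one. A hat on a measure denotes its version with $F_m$ in place of $F$. Both $\nu$ and $\widehat\nu$ are nonnegative on upper half-lines.

**Lemma 3.** *There is a monotone plan of size $k$ with both risks at most $\exp(-(\lambda_k-1)/5)$.*

*Proof.* Compare the number of observations in a half-line $H$ with $k\mu(H)$. Accept for large counts if $H$ is an upper half-line, and for small counts otherwise. The binary relative entropy of $x$ with respect to $y$ is at least $(x-y)^2/(2\max(x,y))$. By Chernoff's inequality, both risks are therefore at most $\exp(-k\nu(H)^2/(4\mu(H)))$. Choose $H$ so that the supremum is nearly attained. $\square$

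We now define the artificial pair. Let $\widetilde P$ and $\widetilde Q$ be the probability measures proportional to $(1+\theta\eta)\mu$ and $(1-\theta\eta)\mu$. They combine the estimated $\eta$ with the true $\mu$, and
$$d\widetilde P/d\widetilde Q=Ae^\psi\quad\text{for a constant }A>0.\tag{4}$$
The following lemma is the main step. It is deterministic, so it holds for all $a\le b$ simultaneously.

**Lemma 4.** *Let $n\le m$ and $\lambda=\lambda_n$, and let $\phi:\mathbb R^n\to[0,1]$ be nondecreasing. Consider the differences*
$$P^n\phi-\widetilde P^n\phi\qquad\text{and}\qquad\widetilde Q^n\phi-Q^n\phi .$$

*(i) Both are at most $C\lambda\varepsilon_n$.*

*(ii) There is a universal $c_0>0$ such that the following holds. If $k=\lceil\lambda\rceil n\le m$, $\varepsilon\ge\max(\xi_n,\xi_k)\sqrt{n/m}$ and $\lambda\varepsilon\le c_0$, then they are at most*
$$C\varepsilon\big(1+\lambda\sqrt{\operatorname{Var}\phi}\big),$$
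*with the variance taken under $P^n$ and $Q^n$, respectively.*

*If $\phi$ is a nondecreasing function of the scores $\psi(W_1),\dots,\psi(W_n)$, these bounds hold for the absolute values of the differences.*

*Proof.* Reflecting the line interchanges the roles of $P$ and $Q$, so we treat only $P$. In part (i) put $\varepsilon=\varepsilon_n$. There too we may assume $\lambda\varepsilon\le c_0\le1$, because otherwise the bound is trivial.

The residuals of an isotonic least squares fit sum to zero over each level set, and to at most zero over each upper half-line (Barlow et al., 1972, Chapter 1). So the signed measure $g=\eta\widehat\mu-\widehat\nu$ satisfies
$$g=0\ \text{ on unions of level sets of }\eta,\qquad g\ge0\ \text{ on upper half-lines}.\tag{5}$$
In particular $g\le0$ on lower half-lines. Define the error measure
$$\Gamma=(\widehat\nu-\nu)-\eta(\widehat\mu-\mu)=(\widehat P-P)-(1+\eta)(\widehat\mu-\mu).\tag{6}$$
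Then $(1+\eta)\mu=P+g+\Gamma$.

*Step 1: sampling errors.* Put $K(I)=1+n\mu(I)$. For a half-line $H$ and an interval $I\subseteq H$, inequality (3) gives
$$n|(\widehat\mu-\mu)(I)|\le C\varepsilon K(I)^{1/2}\log(eK(H)).\tag{7}$$
The shift structure gives a better bound for $\widehat\nu$. Indeed, $2|\nu(H)|$ is the $F$-mass of the single interval $(H+a)\triangle(H+b)$, and $2|\widehat\nu(H)|$ is its $F_m$-mass. This interval lies in a half-line of $F$-mass at most $2\mu(H)$. By the definition of $\lambda$ and by (3),
$$n|\nu(H)|\le(\lambda K(H))^{1/2},\qquad n|(\widehat\nu-\nu)(H)|\le C\varepsilon(\lambda K(H))^{1/4}\log(eK(H)).\tag{8}$$

*Step 2: the fit is small away from the tails.* Let $0<y\le1$, let $H$ be $\{\eta\ge y\}$ or $\{\eta\le-y\}$, and write $K=K(H)$. By (5), $y\widehat\mu(H)\le|\widehat\nu(H)|$. With (7) and (8) this gives
$$y(K-1)\le C(\lambda K)^{1/2}+y(K/2+C).$$
Consequently
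$$K(\{\pm\eta\ge y\})\le C\lambda/y^2.\tag{9}$$

*Step 3: the error on half-lines.* We have $\eta=\int_0^1(\mathbf 1\{\eta\ge y\}-\mathbf 1\{\eta\le-y\})\,dy$. For any half-line $H$, (9) implies
$$K(H\cap\{\pm\eta\ge y\})^{1/2}\le C(\lambda K(H))^{1/4}y^{-1/2}.$$
Insert this in (7), integrate over $y$ and add (8). The first form of (6) yields
$$n|\Gamma(H)|\le C\varepsilon(\lambda K(H))^{1/4}\log(eK(H))\le C\varepsilon\lambda^{1/4}K(H)^{1/3}.\tag{10}$$

*Step 4: normalization and part (i).* Write $P^\circ=(1+\theta\eta)\mu=P+g+\Gamma^\circ$. Then $n|\Gamma^\circ(H)-\Gamma(H)|\le n/m\le\varepsilon$. The total mass of $P^\circ$ is $z=1+\Gamma^\circ(\mathbb R)$. For small $c_0$, (10) gives
$$|z^{-1}-1|\le C\varepsilon\lambda^{1/4}n^{-2/3}\le1 .$$
We obtain
$$\widetilde P=P+g+\widetilde\Gamma,\qquad \widetilde\Gamma=\Gamma^\circ+(z^{-1}-1)P^\circ,\qquad \widetilde\Gamma(\mathbb R)=0.\tag{11}$$
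Since $nP^\circ(H)\le2n^{2/3}K(H)^{1/3}$, the final bound in (10) holds for $\widetilde\Gamma$ too.

By (8), $K(H)\le1+nP(H)+(\lambda K(H))^{1/2}$, and hence
$$K(H)\le3\lambda(1+nP(H)).\tag{12}$$
It follows that
$$n|\widetilde\Gamma(H)|\le C\lambda\varepsilon\,(1+nP(H))^{1/3}.\tag{13}$$
Applying (13) to $H$ and to its complement gives $n|\widetilde\Gamma(H)|\le C\lambda\varepsilon(1+w(P(H)))$.

By (5) and (11), Lemma 2 applies to $P$ and $\widetilde P$ with $e_0=e_1=C\lambda\varepsilon\le1$. This proves (i). For the image laws under $\psi$ the term $g$ vanishes. Lemma 2 then applies in both directions, which gives the bound on the absolute value.

*Step 5: part (ii).* It suffices to show that
$$n|\widetilde\Gamma(H)|\le C\varepsilon(1+\lambda x)\qquad\text{whenever }x=nP(H)\le1.\tag{14}$$
Indeed, (13) and (14), applied to $H$ or its complement, give $n|\widetilde\Gamma(H)|\le C\varepsilon+C\lambda\varepsilon\,w(P(H))$ for all half-lines. Lemma 2 then applies as in Step 4, with $e_0=C\varepsilon$ and $e_1=C\lambda\varepsilon$.

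Put $\kappa=\lceil\lambda\rceil$, so that $k=\kappa n$ and $\varepsilon_k\le\sqrt\kappa\,\varepsilon$. By (12), $K(H)\le6\lambda$, and hence $\log(e+2k\mu(H))\le C\sqrt\kappa$. Inequality (3) for $k$ now gives, for intervals $I\subseteq H$,
$$k|(\widehat\mu-\mu)(I)|\le C\kappa\varepsilon(1+k\mu(I))^{1/2},\qquad k|(\widehat P-P)(H)|\le C\kappa\varepsilon(1+\kappa x)^{1/2}.\tag{15}$$
For small $c_0$ the factor $C\kappa\varepsilon$ is at most $1/2$. Therefore
$$1+k\mu(I)\le2(1+k\widehat\mu(I)),\qquad 1+k\widehat P(H)\le2(1+\kappa x).$$

Next, $\int_H(1+\eta)\,d\widehat\mu\le2\widehat P(H)$. For a lower half-line this follows from $g(H)\le0$, and for an upper one from $\widehat\mu(H)\le\widehat P(H)$. By Markov's inequality, the intervals $I_y=H\cap\{1+\eta>y\}$, $0<y<2$, thus satisfy
$$1+k\mu(I_y)\le8(1+\kappa x)/y .$$
Insert this in (15) and integrate over $y$. The second form of (6) gives $n|\Gamma(H)|\le C\varepsilon(1+\kappa x)^{1/2}$, and the same bound follows for $\Gamma^\circ$.

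Finally, $nP^\circ(H)\le2x+n|\Gamma^\circ(H)|$. For a lower half-line this again follows from $g(H)\le0$, and for an upper one from $\mu(H)\le P(H)$. Together with (11) and $|z^{-1}-1|\le\min(1,C\lambda\varepsilon)$, this proves (14). $\square$

**Proof of Theorem 1.** Put $\rho=\sqrt{n/m}$. We may assume $\rho\le1/10$, since otherwise $\varepsilon^*=1$ will do. For nonnegative weights with $\sum_\ell(u_\ell+v_\ell)=1$, let
$$R(\phi)=\sum_\ell\big(u_\ell\alpha_\ell(\phi)+v_\ell\beta_\ell(\phi)\big).$$
We shall find $\varepsilon^*$, not depending on the weights, such that every monotone $\phi$ admits a sum scheme $\phi'$ with $R(\phi')\le R(\phi)+\varepsilon^*$. The theorem then follows from the separating hyperplane theorem, because the risk vectors of sum schemes form a compact convex set.

*Step 1: early decisions.* For $j\le n$, let $\ell_0$ be the last stage with $s_{\ell_0}\le j$, or zero if there is none. Define the late part of the risk,
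$$R^{>j}(\phi)=\sum_{\ell>\ell_0}\big(u_\ell P^n(\phi_{\ell_0}-\phi_\ell)+v_\ell Q^n\phi_\ell\big)\ge0 .$$
The difference $R-R^{>j}$ depends only on $\phi_1,\dots,\phi_{\ell_0}$.

Let $\chi$ be a plan of size $j$ with both risks at most $\gamma$. Replace $\phi_\ell$ by $\phi_{\ell_0}\chi$ for $\ell>\ell_0$, and call the resulting scheme $\phi^\chi$. It uses only the first $j$ measurements, and it is monotone if $\phi$ and $\chi$ are. Moreover,
$$R^{>j}(\phi^\chi)\le\gamma,\qquad R(\phi^\chi)\le R(\phi)-R^{>j}(\phi)+\gamma.\tag{16}$$
The same holds under $\widetilde P,\widetilde Q$, for which we write $\widetilde R$.

Let $k$ be the smallest permitted cutoff with $\lambda_k\ge1+5\log(1/\rho)$, or $k=n$ if there is none. By Lemma 3 and (16), restricting monotone schemes to the first $k$ measurements costs at most $\rho$. Consecutive cutoffs differ by a factor of at most two, and $\lambda_1\le2$, so $\lambda_k\le2+10\log(1/\rho)$.

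Replace $s_\ell$ by $\min(s_\ell,k)$ and $n$ by $k$, which does not increase $\rho$. From now on we may thus assume
$$\lambda=\lambda_n\le2+10\log(1/\rho).\tag{17}$$
In particular $\lceil\lambda\rceil n\le m$.

*Step 2: a sum scheme minimizes $\widetilde R$.* By (4), minimizing $\widetilde R$ over all schemes amounts to maximizing
$$\widetilde Q^n\sum_\ell\phi_\ell\,\big(u_\ell A^{s_\ell}e^{S_{s_\ell}}-v_\ell\big).$$
Define, backwards in $\ell$,
$$h_\ell(x)=u_\ell A^{s_\ell}e^x-v_\ell+\widetilde Q^n\,h_{\ell+1}^+\big(x+S_{s_{\ell+1}}-S_{s_\ell}\big),$$
where the last term is omitted for $\ell=L$. These functions are continuous and nondecreasing.

We have $\phi_{\ell+1}h_{\ell+1}\le\phi_\ell h_{\ell+1}^+$. By induction, the conditional expectation of the terms from stage $\ell$ on, given the first $s_\ell$ measurements, is at most $\phi_\ell h_\ell(S_{s_\ell})$. The objective is therefore at most $\widetilde Q^nh_1^+(S_{s_1})$. Equality holds for
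$$\phi'_\ell=\phi'_{\ell-1}\mathbf 1\{h_\ell(S_{s_\ell})>0\},$$
which is a sum scheme.

*Step 3: changing the measures.* Put $j=\lceil n\lambda^{-2/3}\rceil$. Since $\lambda\le n+1$,
$$\lambda^{1/3}\le\lambda_j\le3\lambda^{1/3},\qquad j/n\le3\lambda^{-2/3}.$$
Let $\varepsilon=\rho\max(\xi_j,\xi_n,\xi_{\lceil\lambda\rceil n})$. Then $\lambda_j\varepsilon_j\le6\varepsilon$. Suppose for now that $\lambda\varepsilon\le c_0$. We claim that every monotone scheme satisfies
$$\widetilde R(\phi)-R(\phi)\le C\varepsilon+C\lambda\varepsilon\sqrt{R^{>j}(\phi)},\tag{18}$$
and that for sum schemes this holds with the absolute value on the left.

Consider the nondecreasing function $\sum_\ell u_\ell\phi_\ell$. It differs from a function of the first $j$ coordinates by
$$B=\sum_{\ell>\ell_0}u_\ell(\phi_{\ell_0}-\phi_\ell)\in[0,1].$$
Given those coordinates, its variance is at most the conditional mean of $B$. Also $P^nB\le R^{>j}(\phi)$.

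First change the law of the last $n-j$ coordinates from $P$ to $\widetilde P$. By Lemma 4(ii) and Jensen's inequality, the cost is at most the right side of (18). Then change the law of the first $j$ coordinates. By Lemma 4(i) for the sample size $j$, the cost is at most $C\lambda_j\varepsilon_j\le C\varepsilon$. The function $\sum_\ell v_\ell\phi_\ell$ is treated in the same way under $Q$, with $B=\sum_{\ell>\ell_0}v_\ell\phi_\ell$. This proves the claim.

*Step 4: conclusion.* Let $\chi$ be the plan of size $j$ from Lemma 3, and put $\gamma=\exp(-(\lambda_j-1)/5)$. Since $\lambda_j\ge\lambda^{1/3}$, we have $\lambda\sqrt\gamma\le C$.

For the given monotone $\phi$ we may assume $R^{>j}(\phi)\le\gamma$. Otherwise (16) shows that $\phi^\chi$ has this property and a smaller risk.

By Lemma 4(i), the risks of $\chi$ under $\widetilde P,\widetilde Q$ are at most $\gamma+C\lambda\varepsilon$. Since $\phi'$ minimizes $\widetilde R$, (16) gives $\widetilde R^{>j}(\phi')\le\gamma+C\lambda\varepsilon$. The two-sided form of Lemma 4(i) then gives $R^{>j}(\phi')\le\gamma+C\lambda\varepsilon$.

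Apply (18) to $\phi'$ and to $\phi$, and use $\widetilde R(\phi')\le\widetilde R(\phi)$. We obtain
$$R(\phi')-R(\phi)\le C\varepsilon+C\lambda\varepsilon\sqrt{\gamma+C\lambda\varepsilon}\le C\varepsilon+C(\lambda\varepsilon)^{3/2}.$$
After enlarging $C$, the last bound holds trivially when $\lambda\varepsilon>c_0$. It depends neither on $\phi$ nor on the weights. By Lemma 1 and (17), its expectation is at most $C\rho+C(\lambda\rho)^{3/2}\le C\rho$. Adding the cost of the cutoff in Step 1 gives $\varepsilon^*$. $\square$

**Proof of Theorem 2.** (i) Condition on $Y_1,\dots,Y_m$. For a fixed cutoff $k$, the events in (1) say that an $L$-dimensional vector of partial sums lies in an upper orthant. These orthants have VC dimension $L$, so the expected largest estimation error is at most $C\sqrt{Lk/m}$. Summing over the cutoffs, which grow geometrically, gives
$$\mathbb E\sup_{\phi\ \text{sum scheme}}\|\widehat r(\phi)-r_F(\phi)\|_\infty\le C\sqrt{Ln/m}.$$
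By Theorem 1 and the properties of $D$, the regret is at most $\mathbb E\varepsilon^*$ plus twice this quantity.

(ii) After an affine change of units we may take $a=0$ and $b=1$. Put $T=n+3$ and $h=\sqrt{n/(2m)}$, and define
$$f_+(x)=Z^{-1}e^{-h(1-x)_+}\mathbf 1_{[0,T]}(x),\qquad f_-(x)=f_+(T-x).$$
The normalizing constant satisfies $n\le Z\le n+3$. Both densities are log-concave, so the benchmark is the unrestricted Bayes risk.

Let $\mathcal A\subset\mathbb R^n$ be the set of points with one coordinate in $[0,\frac12]$, one in $[T-\frac32,T-1]$ and all others in $[1,T-2]$. Its volume is $n(n-1)n^{n-2}/4\ge n^n/8$.

Under $f_+$, the joint density on $\mathcal A$ is $Z^{-n}$ at $t=1$ and at most $Z^{-n}e^{-h/2}$ at $t=0$. Under $f_-$ the two design points exchange roles. So on $\mathcal A$ acceptance is the wrong decision for $f_+$, and rejection is the wrong decision for $f_-$. For every fixed $\phi_L$, the two excess risks are nonnegative and add up to at least
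$$\frac{n^n}{16Z^n}(1-e^{-h/2})\ge ch .$$

The densities differ only on two unit intervals. By symmetry, their relative entropy equals $\frac12\int(f_+-f_-)\log(f_+/f_-)$, which is at most $h^2/n$. By Pinsker's inequality, the two laws of the additional sample are at total variation distance at most $2^{-1/2}$. The two regrets therefore add up to at least $(1-2^{-1/2})ch$. $\square$

**Proof of Theorem 3.** Put $d=\sqrt{p_1}-\sqrt{p_0}$. The attribute plan of size $\bar n$ separates two product laws by at least $1/2$ in total variation. The Hellinger bound and $p_1\le1/2$ give $1/4\le2\bar nd^2$. By (2),
$$\zeta\le\sqrt{8/C_1}\;\frac{\delta d}{\log(1/\delta)}.\tag{19}$$
Put $q_0=(\sqrt{p_0}+2\zeta)^2$ and $q_1=(\sqrt{p_1}-2\zeta)^2$. Then
$$(q_0-p_0)+(p_1-q_1)=\frac{4\zeta}d(p_1-p_0).\tag{20}$$
For large $C_1$ it follows that $q_0\le p_0'<p_1'\le q_1$ and $\widehat a\le\widehat b$.

The binary relative entropy of $x$ with respect to $y$ is at least $(\sqrt x-\sqrt y)^2$. So for a fixed half-line $H$, each of the events
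$$\pm\big(\sqrt{F_m(H)}-\sqrt{F(H)}\big)\ge\zeta\tag{21}$$
has probability at most $\exp(-m\zeta^2)=\delta$.

Let $\mathcal E$ be the sum, over $2^j\le\bar n$ and both design points, of the Kolmogorov distances between the block estimates in step 3 and their targets. This distance is subadditive under convolution, so all estimated risks in step 4 are within $\mathcal E$ of the true ones.

Given the first half of the additional sample, the DKW inequality bounds the sub-Gaussian norm of the terms with index $j$ by $C\sqrt{2^j/m}$. The norm of $\mathcal E$ is thus at most $C\sqrt{\bar n/m}$. For large $C_1$,
$$\mathbb E\mathcal E\le\delta,\qquad\mathbb P(\mathcal E>\delta/2)\le\delta .$$

(i) Let $F(t)\le p_0$. By monotonicity, the conditional probability of rejection is at most
$$\alpha-2\delta+\mathcal E+\mathbf 1\{\widehat a<t\}.$$
This also holds in step 5, because $\alpha/2\le\alpha-2\delta$. By (21), $\mathbb P(\widehat a<t)\le\delta$, so the producer's risk is at most $\alpha$. If $F(t)\ge p_1$, then $\mathbb P(\widehat b>t)\le\delta$, and the same argument bounds the consumer's risk by $\beta$.

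(ii) Put $a'=F^{-1}(q_0)$ and $b'=F^{-1}(q_1)$. Apply (21) to $(-\infty,a']$ and to $(-\infty,b')$, and use Lemma 1. With probability at least $1-4\delta$,
$$\widehat a\le a',\qquad\widehat b\ge b',\qquad\mathcal E\le\delta/2,\qquad\xi_{\bar n}\le C\log(1/\delta).$$
On this event put $n=n^*(\widehat a,\widehat b;\alpha-3\delta,\beta-3\delta)$. We show that $N\le n$, and may assume $n<\bar n$.

By the minimality of $n$ and Lemma 3, $\lambda_n\le2+5\log(1/\delta)$ at the design points $\widehat a,\widehat b$. Since $\varepsilon_n\le2\varepsilon_{\bar n}$, the bound in Lemma 4(i) is at most
$$C\log^2(1/\delta)\sqrt{\bar n/m}\le\delta/4 .$$
Take a monotone plan of size $n$ with risks at most $\alpha-3\delta$ and $\beta-3\delta$. Passing to $\widetilde P,\widetilde Q$ raises its risks by at most $\delta/4$. By (4) and the Neyman–Pearson lemma, some randomized plan $\mathbf 1\{S_n>c_1\}$ is at least as good under that pair. Passing back to $P,Q$ costs at most $\delta/4$, and estimating the risks costs at most $\delta/2$. This plan therefore qualifies in step 4. Hence
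$$N\le n\le n^*(a',b';\alpha-3\delta,\beta-3\delta),\tag{22}$$
which implies (ii).

(iii) Let $f$ be the density, $a=F^{-1}(p_0)$ and $b=F^{-1}(p_1)$. The function $J=f\circ F^{-1}$ is positive and concave on $(0,1)$, since its right derivative $(\log f)'\circ F^{-1}$ is nonincreasing. For $p_0\le u\le v\le p_1$, concavity gives $J(u)\ge(p_0/p_1)J(v)$ and $J(v)\ge J(u)/2$.

Put $h'=b'-a'$ and $h=(b-a)-h'$. We have $(F^{-1})'=1/J$. So (20), and (19) with the larger constant, yield
$$\frac h{b-a}\le\frac{2p_1}{p_0}\cdot\frac{4\zeta}d\le\frac\delta{2\log(1/\delta)}.$$
Thus $h/h'\le\delta/\log(1/\delta)$.

Consider any plan of size $n$ with risks at most $\alpha-4\delta,\beta-4\delta$ at $a,b$. The overlap
$$\omega(s)=\int\min\Big(\prod_{i\le n}f(x_i),\ \prod_{i\le n}f(x_i+s)\Big)dx$$
is log-concave by Prékopa's theorem, and $\omega(0)=1$. There are two cases.

- If $\omega(h')\le\delta$, the likelihood ratio plan with threshold one has both risks at most $\delta$ at $a',b'$.
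- Otherwise $\omega(h)\ge\omega(h')^{h/h'}\ge1-\delta$, so a shift by $h$ changes acceptance probabilities by at most $\delta$. Translate the given plan so that $a$ moves to $a'$. Its risks at $a',b'$ are then at most $\alpha-3\delta,\beta-3\delta$.

In both cases a Neyman–Pearson plan, which is monotone, does at least as well. So the right side of (22) is at most $n$. $\square$

**Proof of Proposition 1.** Choose $\sigma$ so large that the laws of $n$ observations from $\mathcal N(-a,\sigma^2)$ and from $\mathcal N(-b,\sigma^2)$ are within $\gamma/2$ in total variation. Let $F$ be uniform on $M$ atoms drawn independently from $\mathcal N(0,\sigma^2)$.

Averaged over the atoms, the law of all $2m+n$ observations is within $(2m+n)^2/M$ of their law in the normal model, because the two differ only when an atom is drawn twice. For large $M$ the average of $\mathbb E(\alpha_1+\beta_1)$ thus exceeds $1-\gamma$.

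Almost surely, all nonzero differences between atoms are distinct. So some $F$ has this property and satisfies $\mathbb E(\alpha_1+\beta_1)\ge1-\gamma$. For it, $W_1-W_2$ identifies both atoms, and hence $t$, with probability $1-1/M$. $\square$

**Proof of Proposition 2.** Choose $t$ with $F(t)=p_0$. Let $G$ have the density $p_1/p_0$ on $(-\infty,t]$ and $(1-p_1)/(1-p_0)$ on $(t,\infty)$ with respect to $F$. Then $G$ is continuous and $G(t)=p_1$.

Consider the event that $N\le n$ and the lot is accepted. It has probability at least $1-\alpha-\gamma$ under $F$ and at most $\beta$ under $G$. It defines a test between $F$ and $G$ based on the $2m+n$ i.i.d. variables $Y_1,\dots,Y_{2m},W_1+t,\dots,W_n+t$. Their likelihood ratio is an increasing function of the number of values at most $t$. By the Neyman–Pearson lemma, an attribute plan of size $2m+n$ has risks at most $\alpha+\gamma$ and $\beta$. $\square$

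## References

Arrow, K. J., Blackwell, D. and Girshick, M. A. (1949). Bayes and minimax solutions of sequential decision problems. *Econometrica* 17.

Barlow, R. E., Bartholomew, D. J., Bremner, J. M. and Brunk, H. D. (1972). *Statistical Inference under Order Restrictions*. Wiley.

Beran, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.* 2.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Dykstra, R., Kochar, S. and Robertson, T. (1995). Inference for likelihood ratio ordering in the two-sample problem. *J. Amer. Statist. Assoc.* 90.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gerber, P. R. and Polyanskiy, Y. (2022). Likelihood-free hypothesis testing. arXiv:2211.01126.

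Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* 1.

Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* 44.

Lieberman, G. J. and Resnikoff, G. J. (1955). Sampling plans for inspection by variables. *J. Amer. Statist. Assoc.* 50.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Meisen, S., Pepelyshev, A. and Steland, A. (2012). Quality assessment in the presence of additional data in photovoltaics. *Frontiers in Statistical Quality Control* 10.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Shi, K., Wang, Q. and Ma, C. (2026). When are trade-off functions testable from finite samples? arXiv:2605.10774.

Sommer, A. and Steland, A. (2019). Multistage acceptance sampling under nonparametric dependent sampling designs. *J. Statist. Plann. Inference* 199.

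Stein, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.* 1.

Steland, A. (2014). Sampling plans for control-inspection schemes under independent and dependent sampling designs with applications to photovoltaics. arXiv:1402.2468.

Steland, A. and Zähle, H. (2009). Sampling inspection by variables: nonparametric setting. *Statist. Neerlandica* 63.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
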